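# Model Selection with a Fraction of the Maximal Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett, Boucheron, and Lugosi proved an oracle inequality for the maximal discrepancy penalty, but used half of that penalty in their experiments. We ask how the fraction that must be paid depends on the loss, and what is lost by paying less than the whole. We answer both questions exactly, for every continuous loss on a compact label space and every family of noise distributions, by a formula involving a single label. Below a threshold, model selection can be inconsistent. Above it, an oracle inequality holds for arbitrary model classes, and the formula gives its best leading constant. For classification with $q$ labels the threshold is $1-1/q$, and the best constant there is $q$. Half the penalty gives best constant $4$ for the absolute loss, and $7/3$ for the squared loss with symmetric noise. For the squared loss with arbitrary noise, no reduction is possible. The same results hold for Rademacher penalties.

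## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $Z=(X,Y)\in\mathcal X\times\mathcal Y$, where $n$ is even and $\mathcal Y$ is a compact metric space. Fix a continuous loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. For a measurable rule $f:\mathcal X\to\mathcal Y$, write

$$\ell_f(x,y)=\ell(f(x),y),\qquad L(f)=\mathbb E\ell_f(Z),\qquad \widehat L_n(f)=\frac1n\sum_{i=1}^n\ell_f(Z_i),$$

and let $L^*$ be the infimum of $L$ over all rules. For a class $\mathcal F$ of rules and signs $s\in\{-1,1\}^n$, put

$$\Delta(\mathcal F,s)=\sup_{f\in\mathcal F}\frac2n\sum_{i=1}^ns_i\ell_f(Z_i).$$

The *maximal discrepancy* is the value of $\Delta(\mathcal F,s)$ when the first $n/2$ signs are positive and the others negative. The *Rademacher penalty* is its average over all $s$. Throughout, $\Delta_n(\mathcal F)$ denotes either one.

Given classes $\mathcal F_1,\mathcal F_2,\dots$, let $\widehat f_k$ minimize $\widehat L_n$ over $\mathcal F_k$, and let $L_k^*=\inf_{\mathcal F_k}L$. For a multiplier $c\in[0,1]$, define

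$$C_n(k)=c\,\Delta_n(\mathcal F_k)+3\sqrt{\frac{\log k}{n}},$$

and let $f_n$ be the rule $\widehat f_k$ whose index minimizes $\widehat L_n(\widehat f_k)+C_n(k)$. As usual, we assume that empirical minima are attained and that the suprema and selections considered are measurable.

For $c=1$, Bartlett, Boucheron, and Lugosi [4] proved

$$\mathbb EL(f_n)-L^*\le\inf_k\big[\mathbb EC_n(k)+L_k^*-L^*\big]+O(n^{-1/2}).\tag{1}$$

They also reported that the maximal discrepancy worked better with $c=1/2$ in a binary classification experiment. Their proof requires the penalized empirical loss to be an approximate upper bound on the true loss, and this can fail for every $c<1$. For example, let $X$ be uniform on $[0,1]$, let $Y=0$, and take the 0-1 loss and the class of all classifiers. The rule that predicts $0$ only at the data points has empirical loss $0$ and true loss $1$, while $\Delta_n=1$.

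Model selection needs less than an upper bound on $L(f)$. It is enough to bound

$$\kappa L(f)+(1-\kappa)L^*$$

for some $\kappa>0$, because the unknown term $L^*$ is the same for all models. We determine all pairs $(c,\kappa)$ for which $\widehat L_n(f)+c\Delta_n(\mathcal F)$ provides such a bound. This gives a threshold $c^*$ and a largest weight $\kappa(c)$ for each $c\ge c^*$. We show that (1) holds with leading constant $1/\kappa(c)$, that this constant cannot be improved, and that selection can be inconsistent for $c<c^*$. Table 1 lists some values.

| Loss and noise | $c^*$ | Best leading constant, $c^*\le c\le1$ | Value at $c^*$ |
|---|---|---|---|
| 0-1 loss, two labels | $1/2$ | $1/c$ | $2$ |
| 0-1 loss, $q$ labels | $1-1/q$ | $1/(1-(q-1)(1-c))$ | $q$ |
| Two labels, costs $\tau$ and $1-\tau$ | $\tau$ | $1/c$ | $1/\tau$ |
| Absolute loss | $1/2$ | $2/(3c-1)$ | $4$ |
| Quantile loss of level $\tau$ | $\tau$ | $1/((1+\tau)c-\tau)$ | $1/\tau^2$ |
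| Squared loss | $1$ | $1$ | $1$ |
| Squared loss, symmetric noise | $1/2$ | $7/(8c-1)$ | $7/3$ |

Table 1: Thresholds and constants. Here $1/2\le\tau<1$, and the noise is unrestricted except in the last row.

Thus the multiplier chosen experimentally in [4] is the smallest one that is always safe with two labels. It is already unsafe with three.

Section 2 gives the general characterization and the oracle inequality. Section 3 proves the matching lower bounds. Section 4 computes the constants for particular losses, and Section 5 returns to the learning problem used in the experiments of [4].

Rademacher penalties were also introduced by Koltchinskii [10], and were tested by Lozano [13]. For their relation to the maximal discrepancy, see Bartlett and Mendelson [5] and Tolstikhin, Zhivotovskiy, and Blanchard [17]. Fromont [7] treats other resampling weights, and Su [16] treats utility-weighted binary prediction. These analyses control the supremum of an empirical process, which corresponds to $\kappa=1$. The closest earlier study of the constant in front of such penalties is in Arlot's thesis [1]; see also [2] on resampling penalties. It compares the expected penalty with the expected supremum, and examines when the factor two from symmetrization is needed. Localized penalties, as in Lugosi and Wegkamp [14] and Koltchinskii [11], instead shrink the class over which the supremum is taken.

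The notion of a minimal penalty is due to Birgé and Massart [6], and is surveyed by Arlot [3]. That theory concerns particular families of models, whereas our thresholds are worst-case over all families. To our knowledge, neither the characterization below nor the optimal constants for $c<1$ have appeared before.

## 2 Penalization by a fraction of the discrepancy

For a distribution $p$ on $\mathcal Y$, write

$$\ell(a,p)=\int\ell(a,y)\,dp(y),\qquad H(p)=\min_a\ell(a,p),\qquad R_p(a)=\ell(a,p)-H(p).$$

Let $p_x$ be the conditional distribution of $Y$ given $X=x$. Choosing nearly optimal predictions from a countable dense set shows that $L^*=\mathbb EH(p_X)$.

Fix a family $\mathcal P$ of distributions on $\mathcal Y$. We say that $Z$ has *noise in* $\mathcal P$ if $p_X\in\mathcal P$ almost surely. We exclude the trivial case in which $R_p\equiv0$ for every $p\in\mathcal P$.

A *menu* consists of distinct predictions $a_0,\dots,a_r$, with $r\ge0$, and prices $t_0=0$ and $t_1,\dots,t_r\ge0$. We regard $a_0$ as the default. Define the gain from switching to $a$, and the best net gain at scale $s\in\mathbb R$, by

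$$d_a(y)=\ell(a_0,y)-\ell(a,y),\qquad G_s(y)=\max_{0\le j\le r}\big(s\,d_{a_j}(y)-t_j\big).$$

Since the prices are nonnegative and the default is free,

$$G_s\ge0,\qquad G_{\lambda s}\ge\lambda G_s\quad\text{for }\lambda\ge1.\tag{2}$$

For a distribution $p$ and a menu, put

$$\beta=\int\Big(G_1-\tfrac12G_{2c}-\tfrac12G_{-2c}\Big)\,dp .$$

**Definition 1** *A pair $(c,\kappa)\in[0,1]^2$ is* admissible *if, for every $p\in\mathcal P$ and every menu,*

$$\beta\le(1-\kappa)R_p(a_0).\tag{3}$$

This condition involves neither a model class nor a sample size. The next theorem shows that it decides exactly which bounds hold for all classes.

**Theorem 1** *If $(c,\kappa)$ is admissible, then for every distribution with noise in $\mathcal P$, every class $\mathcal F$, and every even $n$,*

$$\mathbb E\sup_{f\in\mathcal F}\Big(\kappa L(f)+(1-\kappa)L^*-\widehat L_n(f)\Big)-c\,\mathbb E\Delta_n(\mathcal F)\le\frac2{\sqrt n}.\tag{4}$$

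*If it is not admissible, there are a distribution with noise in $\mathcal P$ and classes $\mathcal S_n$ such that the left side of (4), with $\mathcal F=\mathcal S_n$, has a positive lower limit.*

The admissible set is closed by continuity, and it contains $(1,1)$ by (2). Decreasing $\kappa$ preserves admissibility. The set is also convex, by Theorem 1 and the convexity of the left side of (4) in $(c,\kappa)$. We may therefore define

$$c^*=\min\{c:(c,0)\text{ is admissible}\}.$$

For $c^*\le c\le1$, the largest admissible $\kappa$ is

$$\kappa(c)=1-\sup\frac{\beta}{R_p(a_0)},\tag{5}$$

where the supremum is over $p\in\mathcal P$ and menus with $R_p(a_0)>0$. The function $\kappa(\cdot)$ is concave and nonnegative, and $\kappa(1)=1$. Hence $\kappa(c)>0$ whenever $c>c^*$.

We prove (4) here and the converse in Section 3. The proof replaces observations one at a time, as in Lindeberg's method and the proof of the contraction inequality [12]. We first thin the sample, a discrete form of Poissonization, so that each step moves only a small multiple of the true loss.

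**Proof of (4).** Write $m(f)=\kappa L(f)+(1-\kappa)L^*\in[0,1]$. For a bounded function $U:\mathcal F\to\mathbb R$, set

$$\Gamma_w(U)=\mathbb E\sup_f\big(U(f)+w\ell_f(Z)\big)-\sup_fU(f),\qquad \Gamma=\tfrac12\big(\Gamma_{2c}+\Gamma_{-2c}\big).$$

*Step 1.* We claim that if $U$ attains its supremum at $f_0$, then

$$\Gamma_{-1}(U)+m(f_0)\le\Gamma(U).\tag{6}$$

Fix $x$ with $p_x\in\mathcal P$, put $a_0=f_0(x)$, and let

$$\mathcal T=\big\{\big(f(x),\,U(f_0)-U(f)\big):f\in\mathcal F\big\}\subset\mathcal Y\times[0,\infty).$$

For all $w$ and $y$,

$$\sup_f\big(U(f)+w\ell_f(x,y)\big)-U(f_0)=w\ell(a_0,y)+\sup_{(a,t)\in\mathcal T}\big(-w\,d_a(y)-t\big).$$

Choose a dense sequence in $\mathcal T$ beginning with $(a_0,0)$. Each initial segment defines a menu, if we keep the lowest price of any repeated prediction. By continuity of $\ell$, the functions $G_{-w}$ of these menus increase to the last supremum. Apply (3) and pass to the limit. Conditionally on $X=x$, the contribution to $\Gamma_{-1}(U)-\Gamma(U)$ is then at most

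$$-\ell(a_0,p_x)+(1-\kappa)R_{p_x}(a_0)=-\kappa\ell(f_0(x),p_x)-(1-\kappa)H(p_x).$$

Integrating over $x$ proves (6).

*Step 2.* Let $B$ be a Bernoulli variable with mean $\theta$, and let $\sigma$ be a fair sign, with $B,\sigma,Z$ independent. We claim that for every bounded $V:\mathcal F\to\mathbb R$,

$$\mathbb E\sup_f\big(V(f)+\theta m(f)-B\ell_f(Z)\big)\le\mathbb E\sup_f\big(V(f)+2cB\sigma\ell_f(Z)\big)+\theta^2.\tag{7}$$

Put $W=V+\theta m$. Given $\delta>0$, choose $f_0$ with $W(f_0)\ge\sup W-\delta$, and set $U=\min(W,W(f_0))$. Then $U$ is maximized at $f_0$, and

$$W\le U+\delta,\qquad -\delta\le U-V\le\theta .$$

In particular, $\Gamma(U)\le\Gamma(V)+\theta+\delta$. By (6), the left side of (7) is at most

$$\begin{aligned}\delta+U(f_0)+\theta\Gamma_{-1}(U)&\le\delta+V(f_0)+\theta\Gamma(U)\\&\le\delta+\sup V+\theta\Gamma(V)+\theta(\theta+\delta).\end{aligned}$$

The expectation on the right of (7) equals $\sup V+\theta\Gamma(V)$. Letting $\delta\to0$ proves the claim.

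*Step 3.* Take $N\ge n$ independent copies of $(B,\sigma,Z)$ with $\theta=n/N$. Apply (7) to each copy in turn, conditionally on the others. This gives

$$\mathbb E\sup_f\Big(nm(f)-\sum_{i=1}^NB_i\ell_f(Z_i)\Big)\le2c\,\mathbb E\sup_f\sum_{i=1}^NB_i\sigma_i\ell_f(Z_i)+\frac{n^2}N.\tag{8}$$

The count $K=\sum_iB_i$ has mean $n$ and variance at most $n$, so $\mathbb E(K-n)_+\le\sqrt n/2$. The sum on the left is distributed as a sum over the first $K$ points of an independent sample. Since $0\le\ell\le1$, the left side of (8) is at least

$$n\,\mathbb E\sup_f\big(m(f)-\widehat L_n(f)\big)-\sqrt n/2 .$$

For the right side, let $K_\pm$ count the indices with $B_i\sigma_i=\pm1$. Both counts have mean $n/2$ and variance at most $n/2$. Replacing both by $n/2$ decreases the expected supremum by at most

$$\mathbb E(K_+-n/2)_++\mathbb E(n/2-K_-)_+\le\sqrt{n/2}.$$

For the maximal discrepancy we thus have

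$$\mathbb E\sup_f\sum_{i=1}^NB_i\sigma_i\ell_f(Z_i)\le\frac n2\,\mathbb E\Delta_n(\mathcal F)+\sqrt{n/2}.$$

The same bound holds for the Rademacher penalty. Indeed, if $K<n$, adding $n-K$ randomly signed terms cannot decrease the expected supremum, by Jensen's inequality. If $K>n$, deleting the extra terms costs at most $K-n$.

Substitute these bounds in (8), divide by $n$, and let $N\to\infty$. Since $1/2+\sqrt2<2$, we obtain (4). ∎

The performance bound now follows by the concentration and union bound argument of [4].

**Theorem 2** *Suppose that $c\ge c^*$ and $\kappa(c)>0$. For every distribution with noise in $\mathcal P$ and every sequence of classes,*

$$\mathbb EL(f_n)-L^*\le\frac1{\kappa(c)}\left(\inf_k\big[\mathbb EC_n(k)+L_k^*-L^*\big]+\frac5{\sqrt n}\right).$$

**Proof.** We use McDiarmid's inequality [15]: if changing one of $n$ independent arguments changes a function by at most $b$, then the function exceeds its mean by more than $\epsilon$ with probability at most $\exp(-2\epsilon^2/(nb^2))$.

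Define $m$ as above with $\kappa=\kappa(c)$. The inequality applies to $\sup_{\mathcal F_k}(m-\widehat L_n)-c\Delta_n(\mathcal F_k)$ with $b=3/n$. Let

$$\xi=\sup_k\Big(\sup_{f\in\mathcal F_k}\big(m(f)-\widehat L_n(f)\big)-C_n(k)\Big)-\frac2{\sqrt n}.$$

By (4), for $\epsilon>0$,

$$\mathbb P[\xi>\epsilon]\le\sum_kk^{-2}e^{-2n\epsilon^2/9}\le2e^{-2n\epsilon^2/9}.$$

Integration gives $\mathbb E\xi_+^2\le9\log(2e)/(2n)<9/n$, so $\mathbb E\xi\le3/\sqrt n$. By the definition of $f_n$, for every $k$,

$$m(f_n)\le\widehat L_n(\widehat f_k)+C_n(k)+\frac2{\sqrt n}+\xi.\tag{9}$$

Take expectations, and use $\mathbb E\widehat L_n(\widehat f_k)\le L_k^*$ and $m(f_n)-L^*=\kappa(c)(L(f_n)-L^*)$. ∎

## 3 Lower bounds

The constant in Theorem 2 is the true worst-case cost of reducing the penalty. In the following statement, the distribution and the classes do not depend on $n$.

**Theorem 3** *In each of the following cases there are a distribution with noise in $\mathcal P$ and nested classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$, with $\mathcal F_1=\{g\}$, that have the stated property.*

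*(i) If $c<c^*$, then $L(g)=L^*$, but $L(f_n)-L^*$ converges in probability to a positive constant.*

*(ii) If $c\ge c^*$ and $\kappa(c)<\kappa<1$, then $L(g)>L^*$ and, with probability tending to one,*

$$L(f_n)-L^*=\frac1\kappa\big(L(g)-L^*\big).$$

Here $\mathbb EC_n(1)=0$. Part (ii) therefore rules out every leading constant below $1/\kappa(c)$, even if the remainder may be any distribution-dependent sequence tending to zero. If $\kappa(c)=0$, it rules out every finite constant. If $\kappa(c)=1$, optimality is seen by taking all classes to be the same suboptimal singleton.

The extremal classes consist of constant rules with a limited number of exceptions. They refine the standard example in which finite sets violate uniform convergence. The prices of a menu serve as Lagrange multipliers for the numbers of exceptions.

Fix $p,p'\in\mathcal P$, a prediction $b$, a number $\delta\in[0,1)$, and a menu. With probability $1-\delta$, let $X$ be uniform on $[0,1]$ and draw $Y$ independently from $p$. With probability $\delta$, let $X=2$ and draw $Y$ from $p'$. Let $J(y)$ be the first index attaining $G_1(y)$, and put

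$$\pi_j=\mathbb P[X\ne2,\ J(Y)=j].$$

Let $\mathcal S_k$ consist of the rules $f$ with $f(2)=b$ whose values on $[0,1]$ belong to the menu and satisfy

$$\#\{x\in[0,1]:f(x)=a_j\}\le\pi_jk,\qquad j=1,\dots,r.$$

These classes are nested, and all their members have the same loss,

$$\Lambda=L^*+(1-\delta)R_p(a_0)+\delta R_{p'}(b).$$

In this section, $o(1)$ denotes a random variable tending to zero in $L_1$.

**Lemma 1** $\displaystyle\ \min_{f\in\mathcal S_n}\widehat L_n(f)+c\Delta_n(\mathcal S_n)\le\Lambda-(1-\delta)\beta+o(1).$

**Proof.** Let $h\in\mathcal S_n$ be the rule without exceptions. Put $I_i=\mathbf 1\{X_i\ne2\}$ and $T=\sum_j\pi_jt_j$. The design points in $[0,1]$ are almost surely distinct.

Modify $h$ by predicting $a_{J(Y_i)}$ at each such point. The number of uses of $a_j$ is binomial with mean $\pi_jn$. Hence the modified rule can be brought into $\mathcal S_n$ by undoing an expected $O(\sqrt n)$ of the changes. Since $d_{a_{J(y)}}(y)=G_1(y)+t_{J(y)}$, the law of large numbers gives

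$$\min_{f\in\mathcal S_n}\widehat L_n(f)\le\Lambda-(1-\delta)\int G_1\,dp-T+o(1).\tag{10}$$

Now take any $f\in\mathcal S_n$ and any signs $s$. If $I_i=1$ and $f(X_i)=a_j$, then

$$2cs_i\big(\ell_f(Z_i)-\ell_h(Z_i)\big)=-2cs_id_{a_j}(Y_i)\le G_{-2cs_i}(Y_i)+t_j .$$

By the definition of $\mathcal S_n$, the prices appearing here sum to at most $nT$. Thus

$$c\Delta(\mathcal S_n,s)\le c\Delta(\{h\},s)+\frac1n\sum_{i=1}^nI_iG_{-2cs_i}(Y_i)+T.$$

For either version of $\Delta_n$, it follows that

$$c\Delta_n(\mathcal S_n)\le\frac{1-\delta}2\int(G_{2c}+G_{-2c})\,dp+T+o(1).$$

Adding (10) cancels $T$ and proves the lemma. ∎

**Proof of the converse in Theorem 1.** Take $p$ and a menu violating (3), and let $\delta=0$. By Lemma 1, the lower limit of the left side of (4) is at least $\beta-(1-\kappa)R_p(a_0)>0$. ∎

**Proof of Theorem 3.** Set $\mathcal F_1=\{g\}$ and $\mathcal F_k=\{g\}\cup\mathcal S_k$ for $k\ge2$. Suppose first that

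$$\Lambda-(1-\delta)\beta<L(g).\tag{11}$$

Because $h\in\mathcal S_n$,

$$\Delta(\mathcal F_n,s)\le\Delta(\mathcal S_n,s)+\big|\Delta(\{g\},s)-\Delta(\{h\},s)\big|.$$

Hence $\Delta_n(\mathcal F_n)\le\Delta_n(\mathcal S_n)+o(1)$. By Lemma 1, the penalized empirical loss at $k=n$ is at most $\Lambda-(1-\delta)\beta+o(1)$. At every index with $\widehat f_k=g$, it is at least

$$\widehat L_n(g)+c\Delta_n(\{g\})=L(g)+o(1).$$

So (11) implies $\mathbb P[f_n=g]\to0$, and therefore $\mathbb P[L(f_n)=\Lambda]\to1$.

For (i), choose $p$ and a menu with $\beta>R_p(a_0)$, and choose $p',b$ with $R_{p'}(b)>0$. Let $g$ be a Bayes rule. For small $\delta>0$, both (11) and $\Lambda>L^*$ hold.

For (ii), choose $p$ and a menu with $\beta>(1-\kappa)R_p(a_0)$. Since $(c,0)$ is admissible, $\beta\le R_p(a_0)$, and so $R_p(a_0)>0$. Take $\delta=0$. Let $g$ equal $a_0$ on $[0,\kappa]$ and be optimal elsewhere. Then $L(g)-L^*=\kappa R_p(a_0)=\kappa(\Lambda-L^*)$, and (11) holds. ∎

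## 4 Applications

It remains to evaluate (3) for particular losses. Two kinds of menus will supply the negative results.

**Lemma 2** *Let $p\in\mathcal P$.*

*(i) Suppose that $R_p(a_0)=0$. Suppose also that some gain $d_a$ takes, $p$-almost surely, only the values $u>0$ and $-v<0$, the first with positive probability. Then*

$$c^*\ge\frac u{v+\max(u,v)}.$$

*(ii) Suppose that $R_p(a_0)>0$ and that $d_{a_1},\dots,d_{a_r}$ are nonnegative $p$-almost surely. Then, for $c\ge c^*$,*

$$\kappa(c)\le1-(1-c)\frac{\int\max_jd_{a_j}\,dp}{R_p(a_0)}.$$

**Proof.** For (i), offer $a$ at price $2cv$. The integrand defining $\beta$ vanishes where $d_a=-v$. Where $d_a=u$, it is at least

$$u-2cv-c(u-v)_+=u-c\big(v+\max(u,v)\big).$$

So $\beta>0=R_p(a_0)$ for every $c$ below the stated bound.

For (ii), set all prices to zero. Then $G_{2c}=2cG_1$ and $G_{-2c}=0$ almost surely, and (5) applies. ∎

### 4.1 Classification

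Let $\mathcal Y$ have $q\ge2$ elements, and let $\ell$ be the 0-1 loss. Write $p_{\max}=\max_ap(a)$.

**Theorem 4** *For $c\ge1/2$, the pair $(c,\kappa)$ is admissible if and only if*

$$1-c-p(a)\le(1-\kappa)\big(p_{\max}-p(a)\big)\quad\text{for all }p\in\mathcal P,\ a\in\mathcal Y.\tag{12}$$

*In particular:*

*(i) For unrestricted noise, $c^*=1-1/q$ and $\kappa(c)=1-(q-1)(1-c)$.*

*(ii) If $\mathcal P=\{p:p_{\max}\ge\rho\}$ with $1/(q-1)\le\rho<1$, then $c^*=\max(1/2,1-\rho)$ and $\kappa(c)=1-(1-c)/\rho$.*

*(iii) If $q=2$ and $\mathcal P=\{p:p_{\max}=1-\eta\}$ with $0<\eta<1/2$, then $c^*=1/2$ and $\kappa(c)=\min\big(1,(c-\eta)/(1-2\eta)\big)$.*

By (ii), half the penalty suffices for any number of labels if the most likely label always has probability at least some $\rho>1/2$. By (iii), under random classification noise of rate $\eta$, the least multiplier that keeps the leading constant in (1) equal to one is $1-\eta$.

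**Proof.** Fix a menu and let $v=\max_{j\ge1}(1-t_j)_+\in[0,1]$, with $v=0$ if $r=0$. At $y=a_0$ we have $G_1=0$ and $G_{-1}=v$. At every other label, $G_1\le v$. By (2),

$$\beta\le\int\big((1-c)G_1-cG_{-1}\big)\,dp\le v\big(1-c-p(a_0)\big).$$

If all labels are offered at price zero, equality holds with $v=1$. Since $R_p(a)=p_{\max}-p(a)$, this proves the criterion (12).

Each of the three families contains a distribution supported on exactly two labels. Lemma 2(i) with $u=v=1$ therefore gives $c^*\ge1/2$ in all three cases.

For (i), the uniform distribution forces $1-c\le1/q$. The uniform distribution on the labels other than $a$ forces $1-\kappa\ge(q-1)(1-c)$. These conditions also suffice. Indeed, $(q-1)p_{\max}\ge1-p(a)$, so

$$(q-1)(1-c)\big(p_{\max}-p(a)\big)\ge(1-c)\big(1-qp(a)\big)\ge1-c-p(a).$$

For (ii), there is a distribution with $p(a)=0$ and $p_{\max}=\rho$. It forces $1-c\le(1-\kappa)\rho$. Conversely, if $1-c\le\rho\le p_{\max}$, then

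$$\frac{1-c}\rho\big(p_{\max}-p(a)\big)\ge1-c-p(a).$$

For (iii), condition (12) is automatic at the more likely label. At the other it reads $1-c-\eta\le(1-\kappa)(1-2\eta)$. ∎

### 4.2 Two-point distributions

Suppose that $p$ is a mixture of distributions that share an optimal prediction. Then $\beta$ and $R_p(a_0)$ are both averages of their values at the components, so it suffices to check (3) for each component. In the remaining examples the components have at most two atoms.

**Lemma 3** *Let $p=w_1\delta_{y_1}+w_2\delta_{y_2}$, where $y_1=y_2$ is allowed, and let $c\ge\max(w_1,w_2)$. For every menu,*

$$\beta\le(1-c)(A_1+A_2),$$

*where*

$$A_1=\sup_a\Big(w_1d_a(y_1)+w_2\min\big(d_a(y_2),0\big)\Big)$$

*and $A_2$ is obtained by exchanging the indices. Moreover, $A_i\le R_p(a_0)$ and $A_i\le w_i\ell(a_0,y_i)$.*

**Proof.** Write $\beta=\beta_1+\beta_2$, where

$$\beta_1=w_1\Big(G_1(y_1)-\tfrac12G_{2c}(y_1)\Big)-\tfrac12w_2G_{-2c}(y_2)$$

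and $\beta_2$ is defined symmetrically. Let the prediction $a$, with price $t$, attain $G_1(y_1)$. For every $\lambda\in[0,1]$,

$$G_{2c}(y_1)\ge2c\,d_a(y_1)-t,\qquad G_{-2c}(y_2)\ge\lambda\big(-2c\,d_a(y_2)-t\big).$$

Consequently,

$$\beta_1\le(1-c)w_1d_a(y_1)+\lambda cw_2d_a(y_2)-\tfrac t2(w_1-\lambda w_2).$$

If $d_a(y_2)\ge0$, take $\lambda=0$. Otherwise take $\lambda=(1-c)/c\le1$, for which $w_1-\lambda w_2=(c-w_2)/c\ge0$. In both cases $\beta_1\le(1-c)A_1$. The same argument bounds $\beta_2$.

The last two assertions follow from $\sup_a\int d_a\,dp=R_p(a_0)$ and $d_a(y)\le\ell(a_0,y)$. ∎

### 4.3 Quantile loss and unequal costs

Let $1/2\le\tau<1$ and

$$\ell(a,y)=\tau(y-a)_++(1-\tau)(a-y)_+ .$$

Levels below $1/2$ reduce to these by reflection. Admissibility is unchanged when the loss is rescaled, since the prices can be rescaled too. Thus $\tau=1/2$ covers the absolute loss.

**Theorem 5** *For unrestricted noise on $\mathcal Y=[0,1]$, we have $c^*=\tau$ and $\kappa(c)=1-(1+\tau)(1-c)$. On $\mathcal Y=\{0,1\}$, we have $c^*=\tau$ and $\kappa(c)=c$.*

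**Proof.** Apply Lemma 2(i) to $p=\tau\delta_0+(1-\tau)\delta_1$, with $a_0=0$ and $a=1$. Here $u=\tau$ and $v=1-\tau$, so $c^*\ge\tau$ in both cases.

Now let $c\ge\tau$. If $Q$ is the quantile function of $p$, then

$$p=\int_0^1\Big(\tau\delta_{Q(\tau\omega)}+(1-\tau)\delta_{Q(\tau+(1-\tau)\omega)}\Big)\,d\omega .$$

For a component $\tau\delta_{y_1}+(1-\tau)\delta_{y_2}$ with $y_1\le y_2$, every prediction in $[y_1,y_2]$ is optimal. In particular, $Q(\tau)$ is optimal for all components. Fix a component, and write $R$ for its value of $R_p(a_0)$. Lemma 3 gives the following.

- If $y_1\le a_0\le y_2$, then $R=0$ and $A_1+A_2\le0$.
- If $a_0<y_1$, then $R=\ell(a_0,y_1)$, so $A_1\le\tau R$ and $A_2\le R$.
- If $a_0>y_2$, then $R=\ell(a_0,y_2)$, so $A_1\le R$ and $A_2\le(1-\tau)R$.

Hence $\beta\le(1-c)(1+\tau)R$. As $(1-c)(1+\tau)<1$, this proves $c^*=\tau$ and $\kappa(c)\ge1-(1+\tau)(1-c)$.

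For equality on $[0,1]$, take $y_1=1-\tau$, $y_2=1$, and $a_0=0$. Then $R=\tau(1-\tau)$. At the two labels, the prediction $1-\tau$ has gains $(R,R)$, and the prediction $1$ has gains $(0,\tau)$. The mean of the larger gain is

$$\tau R+(1-\tau)\tau=(1+\tau)R,$$

so Lemma 2(ii) gives the matching bound.

On $\{0,1\}$, a component either has $R=0$ or is a point mass. For a point mass, $A_i\le w_iR$. Thus $A_1+A_2\le R$ and $\kappa(c)\ge c$. Lemma 2(ii), with $p=\delta_1$, $a_0=0$ and $a_1=1$, gives equality. ∎

### 4.4 Squared loss

**Theorem 6** *Let $\ell(a,y)=(a-y)^2$ on $\mathcal Y=[0,1]$. For unrestricted noise, $c^*=1$. If $\mathcal P$ consists of the distributions that are symmetric about their means, then $c^*=1/2$ and $\kappa(c)=(8c-1)/7$.*

**Proof.** Let $p$ be Bernoulli with mean $\epsilon\le1/3$, and take $a_0=\epsilon$ and $a=2\epsilon$. Lemma 2(i) applies with $u=2\epsilon-3\epsilon^2$ and $v=3\epsilon^2$, and gives $c^*\ge1-3\epsilon/2$. Letting $\epsilon\to0$ proves the first assertion.

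For symmetric noise, take a fair Bernoulli label, $a_0=1/2$, and $a=1/2+\epsilon$. Then $u=\epsilon-\epsilon^2$ and $v=\epsilon+\epsilon^2$. Letting $\epsilon\to0$ gives $c^*\ge1/2$.

Let $c\ge1/2$. A symmetric distribution is a mixture of distributions $(\delta_{y_1}+\delta_{y_2})/2$ with a common mean. We claim that each of them satisfies

$$A_1+A_2\le\tfrac87R_p(a_0).\tag{13}$$

This follows from Lemma 3 if $R_p(a_0)=0$. Otherwise, enlarge the suprema defining $A_i$ to all real $a$. An affine change of coordinates multiplies both sides of (13) by the same factor. We may therefore assume that $a_0=0$, $y_1=z\le1$, and $y_2=2-z$. Then

$$R_p(a_0)=1,\qquad d_a(y)=2ay-a^2,\qquad d_a(y_1)+d_a(y_2)=4a-2a^2 .$$

Suppose that $z\le0$. For $a\ge0$ we have $d_a(y_1)\le0$, and for $a\le0$ we have $d_a(y_1)+d_a(y_2)\le0$. So $A_1\le0$, and (13) follows from $A_2\le1$.

Suppose that $0\le z\le1$. Then $2A_1\le z^2$, and for every $\lambda\in[0,1]$,

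$$2A_2\le\sup_a\big(d_a(y_2)+\lambda d_a(y_1)\big)=\frac{(2-z+\lambda z)^2}{1+\lambda}.$$

Choosing $\lambda=1$, $\lambda=(2-3z)/z$, and $\lambda=0$ on the three ranges below gives

$$2(A_1+A_2)\le\begin{cases}z^2+2\le9/4,&0\le z\le1/2,\\ 8z-7z^2\le16/7,&1/2\le z\le2/3,\\ z^2+(2-z)^2\le20/9,&2/3\le z\le1.\end{cases}$$

The largest bound is $16/7$, which proves (13). By Lemma 3, $c^*=1/2$ and $\kappa(c)\ge1-\frac87(1-c)$.

For equality, let $p$ be uniform on $\{2/5,1\}$ and let $a_0=0$, so that $R_p(a_0)=49/100$. The predictions $2/5$ and $4/5$ have gains $(4/25,16/25)$ and $(0,24/25)$. The mean of the larger gain is $14/25=\frac87R_p(a_0)$, and Lemma 2(ii) finishes the proof. ∎

## 5 The intervals problem

The experiments of [4] use a problem of Kearns, Mansour, Ng, and Ron [9]. The input is uniform on $[0,1]$, the class $\mathcal F_k$ contains the binary functions with at most $k$ jumps, and the loss is the 0-1 loss. Labels are obtained from a target $f^*\in\bigcup_k\mathcal F_k$ by independent flips of probability $\eta<1/2$.

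The rule tested there uses $c=1/2$ and omits the logarithmic term of the penalty. It suffices to search over $k\le n$, since larger classes give no new labelings of the sample. On that range the omitted term is at most $3\sqrt{\log n/n}$, and (9) holds with this quantity in its place. As $\kappa(1/2)=1/2$, the experimental rule satisfies

$$\mathbb EL(f_n)-L^*\le\min_{k\le n}\Big[\mathbb E\Delta_n(\mathcal F_k)+2(L_k^*-L^*)\Big]+\frac{6\sqrt{\log n}+10}{\sqrt n}.$$

Each $\mathcal F_k$ has finite VC dimension, so $\mathbb E\Delta_n(\mathcal F_k)\to0$ (see [8]) and the rule is consistent.

No smaller multiplier works at all noise levels, even for these particular classes.

**Theorem 7** *In the intervals problem, suppose that the jumps of each $\widehat f_k$ lie at midpoints between consecutive design points. If $c<\eta$, then $\liminf_n\mathbb EL(f_n)>L^*$, with or without the logarithmic term in the penalty.*

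**Proof.** The class $\mathcal F_n$ fits the sample exactly and has $\Delta_n(\mathcal F_n)\le1$. The minimal penalized empirical loss is therefore at most $c+3\sqrt{\log n/n}$. Every class contains the constant rule $0$, so every penalty is at least $c\Delta_n(\{0\})$, which tends to zero in probability. Also, $\widehat L_n(f^*)\to\eta$. Put $\gamma=(\eta-c)/2$. With probability tending to one, $f_n$ and $f^*$ then disagree at $\gamma n$ or more design points.

The midpoints divide $[0,1]$ into $n$ cells, one for each design point. The rule $f_n$ is constant inside every cell, and $f^*$ is constant inside all but a bounded number. Call a cell *short* if its length is less than $\gamma/(16n)$. The design point of a short cell has another design point within distance $\gamma/(8n)$, an event of probability at most $\gamma/4$. By Markov's inequality, with probability at least $1/2$ there are at most $\gamma n/2$ short cells.

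With probability at least $1/2-o(1)$, the two rules therefore disagree on a set of length at least $\gamma^2/32-o(1)$. The excess loss is $1-2\eta$ times the length of the disagreement set. Hence

$$\liminf_n\mathbb EL(f_n)-L^*\ge(1-2\eta)\gamma^2/64>0.\qquad∎$$
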